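\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{Sharp turnpike exponents for controlled alignment models: from particle systems to the pressure-less Euler equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herty and Zhou proved an exponential turnpike estimate for a hierarchy of controlled Cucker--Smale models, assuming that optimal solutions exist. We find the best exponent in this estimate over all continuous symmetric kernels with given lower and upper bounds. The result covers the particle system, the mean field equation and, in dimension at least two, the pressure-less Euler equations. It applies to nearly optimal solutions, so no minimizer is needed, and the exponent cannot be increased if the target velocity is nonzero. For Lipschitz kernels, bounded initial velocities and unconstrained controls, optimal solutions of the same problems decay with the larger exponent $2/\sqrt\lambda$, where $\lambda$ is the control weight. This value is sharp for every such kernel. For smooth solutions of the full Euler equations, and of the pressure-less equations in dimension one, we prove an exponential estimate with a non-sharp exponent, assuming neither a minimizer nor the solvability of a feedback system.
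\end{abstract}

\noindent\textbf{Keywords:} {\small Exponential turnpike property, sharp decay rate, Cucker--Smale model, mean field control, Euler alignment system}

\medskip
\noindent\textbf{AMS subject classification:} {\small 93C20, 49N80, 35Q31, 49J45}

\section{Introduction}

This paper studies how fast an optimally controlled group of aligning agents approaches a prescribed velocity. The group may be described by $N$ ordinary differential equations, by a mean field equation, or by fluid equations obtained from a moment closure. We look for decay rates that hold on all of these scales and do not depend on $N$ or on the time horizon.

The underlying model is due to Cucker and Smale \cite{CS}, and its kinetic and hydrodynamic versions were derived in \cite{HT}. For the associated control problems we refer to \cite{FS,CLOS} at the mean field level and to \cite{ACH} at the fluid level. In the particle description one minimizes
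\begin{equation}\label{cost}
\frac1N\sum_{i=1}^N\int_0^T|v_i-\bar v|^2+\lambda|f_i|^2\,dt
\end{equation}
for a given target $\bar v\in\R^D$ and a weight $\lambda>0$, subject to
\begin{equation}\label{particle}
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j=1}^N\Psi(x_i,x_j)(v_j-v_i)+f_i .
\end{equation}
Let $\E(t)$ be the mean square distance of the velocities from $\bar v$. The exponential turnpike property is the bound $\E(t)\le Ce^{-\alpha t}\E(0)$ along optimal solutions.

Nonlinear turnpike estimates have been obtained by linearizing the optimality system \cite{TZ}. This method was recently extended to mean field problems with twice differentiable data, under second-order hypotheses at a stationary point \cite{BCST}. Another method compares the optimal solution with explicit competitors, as in \cite{EGPZ} and, for first-order particle systems, in \cite{GHS,HZ1}. The work closest to ours is that of Herty and Zhou \cite[Theorem 4.1]{HZ}. They obtain the exponential estimate for \eqref{cost}--\eqref{particle}, for its mean field limit, and for the pressure-less and the full Euler closure. Their proof uses $\Psi\ge0$, and the largest exponent it can produce is
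\[
\alpha=\frac1{e\,(\sqrt\lambda+\max\{1,\lambda\})}.
\]
At the hydrodynamic level they assume that a regular optimal solution exists. Their comparison argument also needs the feedback-controlled fluid equations to be solvable up to time $T$. We show in Section \ref{sec:obstructions} that both requirements can fail for smooth flows.

Here we allow any continuous symmetric kernel with $m\le\Psi\le M$, where $m\le0\le M$ and $m<M$, and we set
\begin{equation}\label{alpha}
\beta=\sqrt{\lambda^{-1}+m^2}-m,\qquad
\alpha_*=\frac1{\lambda\beta}+\Big(\sqrt\beta-\sqrt{2(M-m)}\Big)_+^2 .
\end{equation}
For $m=0$ this reads $\alpha_*=\lambda^{-1/2}+(\lambda^{-1/4}-\sqrt{2M})_+^2$. If also $\lambda=1$, it lies between $1$ and $2$, while the exponent above is $1/(2e)$. Our results are the following.
\begin{itemize}
\item For the particle system, the mean field equation, and the pressure-less equations with $D\ge2$, every solution whose cost exceeds the infimum by $\eps$ satisfies $\E(t)\le C(e^{-\alpha_*t}\E(0)+\eps)$. For $\bar v\ne0$ there is a smooth kernel for which no larger exponent is possible, already when $N=2$.
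\item If, in addition, $\Psi$ is globally Lipschitz and the initial velocities are bounded, then optimal solutions of these three problems with unconstrained controls decay with exponent $2/\sqrt\lambda$. This is optimal for each such kernel, including the usual Cucker--Smale kernels.
\item For smooth solutions of either closure, in every dimension, the same estimate holds with some exponent $\alpha(\lambda,m,M)>0$ and without the two requirements above. For the full Euler equations, and for the pressure-less equations with $D=1$, we reach $\alpha_*$ only for solutions that satisfy the cheap control inequality.
\end{itemize}

We take the hierarchy, the linear feedback and the cheap control inequality from \cite{HZ}. It is standard to turn such an inequality into decay by using the remaining cost as a Lyapunov function, see e.g.\ \cite{GR}. This gives only the first term of $\alpha_*$. To get the second term, we subtract from the remaining cost a multiple of the slack in the inequality. For the matching lower bound we concentrate the kernel along one slowly decaying trajectory, so that braking harder forfeits the free friction. For the fluid equations we slow down the given solution instead of applying a feedback. Time rescaling was used earlier to construct competitors for driftless systems in \cite{EGPZ}.

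Section \ref{sec:hierarchy} sets up the four problems. Section \ref{sec:cheap} contains the energy balance and the cheap control property. The main result is Theorem \ref{main} in Section \ref{sec:turnpike}, and Section \ref{sec:sharp} shows that $\alpha_*$ and $2/\sqrt\lambda$ are optimal.

\section{Hierarchy of control problems}\label{sec:hierarchy}

Throughout, $T>0$ is arbitrary and
\begin{equation}\label{kernel}
\Psi\in C(\R^D\times\R^D),\qquad \Psi(x,y)=\Psi(y,x),\qquad m\le\Psi\le M,
\end{equation}
with $m\le 0\le M$ and $m<M$. We put $K=\max\{M,-m\}$. For each problem we specify the admissible solutions with given initial data, a state cost $\E(t)$ and a control cost $\U(t)$. We then write
\[
\J(t)=\int_t^T(\E+\lambda\,\U)\,dt',\qquad \V=\inf\J(0),\qquad \eps=\J(0)-\V,
\]
where the infimum is over all admissible solutions with the same initial data. We call $\eps$ the \emph{excess} of the solution. A solution is optimal if $\eps=0$. The controls are unconstrained; constrained controls are discussed in Remark \ref{rem:classes}.

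\subsection{Control problem for the particle system}

In the problem $\Q_N$, every solution of \eqref{particle} with $f_i\in L^2(0,T;\R^D)$ is admissible, and
\[
\E=\frac1N\sum_{i=1}^N|v_i-\bar v|^2,\qquad \U=\frac1N\sum_{i=1}^N|f_i|^2 .
\]
Along a minimizing sequence the positions are bounded in $H^2(0,T)$, hence precompact in $C^1$. By weak lower semicontinuity, an optimal solution exists.

\subsection{Control problem for the mean field equation}

In the problem $\Q_M$, a pair $(\mu,f)$ is admissible if $\mu\in C([0,T];P_2(\R^{2D}))$, $f\in L^2(d\mu_t\,dt)$ and, in the sense of distributions,
\begin{equation}\label{meanfield}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\Big[\Big(\int\Psi(x,y)(v_*-v)\,d\mu_t(y,v_*)+f\Big)\mu\Big]=0 .
\end{equation}
Here $\E=\int|v-\bar v|^2d\mu_t$ and $\U=\int|f|^2d\mu_t$.

\subsection{Control problems for the hydrodynamic equations}

Let $\mathcal S=\bigcap_kH^1(0,T;C^k_b(\R^D))$. In both closures $u\in\mathcal S$, and $\rho(t)$ is the image of a compactly supported probability measure $\rho_0$ under the flow of $u$. Thus $\partial_t\rho+\nabla\cdot(\rho u)=0$. We write $w=u-\bar v$ and
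\[
Q_1=\rho(x)\int\Psi(x,y)\,(u(y)-u(x))\,d\rho(y).
\]

\subsubsection{Pressure-less closure}
The problem $\Q_{H_1}$ is given by
\[
\partial_t(\rho u)+\nabla\cdot(\rho u\otimes u)=Q_1+\rho f_H,\qquad
\E=\int|w|^2d\rho,\qquad \U=\int|f_H|^2d\rho .
\]
Every $u\in\mathcal S$ with $u(0)=u_0$ is admissible, and the equation determines the control.

\subsubsection{Maxwellian closure}
In the problem $\Q_{H_2}$ we assume that $\rho_0$ is a density with $\sqrt{\rho_0}\in H^1(\R^D)$. With $E=e+|u|^2/2$ and $p=2\rho e/D$, the equations are
\begin{align*}
\partial_t(\rho u)+\nabla\cdot(\rho u\otimes u+pI)&=Q_1+\rho F_1,\\
\partial_t(\rho E)+\nabla\cdot(\rho Eu+pu)&=Q_2+\rho F_2,
\end{align*}
where $Q_2=\rho(x)\int\Psi(x,y)\,(u(x)\cdot u(y)-2E(x))\,d\rho(y)$. The costs proposed in \cite{HZ} are
\[
\E=\int(|w|^2+2e)\,d\rho,\qquad \U=\int\Big(|F_1|^2+\frac{|F_2-u\cdot F_1|^2}{2e}\Big)d\rho .
\]
A solution is admissible if $u$ and $\sigma=\sqrt{2e}$ belong to $\mathcal S$ and $\sigma>0$. Again the equations determine the controls. The cost is finite because $\sqrt{\rho(t)}$ stays bounded in $H^1$.

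\begin{remark}
Our $Q_2$ is the energy moment of the interaction term in \eqref{meanfield}. In \cite{HZ} it is written with $E(x)+E(y)$ in place of $2E(x)$. The two versions have the same integral over $x$, so Lemma \ref{energy} and Theorem \ref{main}(1) hold for both. Theorem \ref{main}(3) uses the version above.
\end{remark}

\subsection{Normalization and Lagrangian description}

Measure $t$ and $x$ in units of $\sqrt\lambda$, and multiply the controls and the kernel by $\sqrt\lambda$. This turns $(\lambda,m,M)$ into $(1,\sqrt\lambda\,m,\sqrt\lambda\,M)$ and divides $\J$ by $\sqrt\lambda$. \emph{In all proofs and examples we therefore take $\lambda=1$.} Then
\begin{equation}\label{constants}
\beta\ge1,\quad \beta^2+2m\beta=1,\quad
\alpha_*=\frac1\beta+\beta(1-\kappa)^2,\quad\text{where }\ \kappa=\min\Big\{1,\sqrt{\tfrac{2(M-m)}{\beta}}\Big\}.
\end{equation}
The letters $c,C$ denote positive constants that depend only on $\lambda,m,M$.

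Let $(\Omega,\PP)$ be a probability space, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. Write $[z]=z(\omega)-z(\omega')$. For a bounded symmetric function $\psi$ on $\Omega\times\Omega$ define $(L_\psi z)(\omega)=\int\psi\,[z]\,d\PP(\omega')$. Then
\begin{equation}\label{form}
\langle L_\psi z,\tilde z\rangle=\frac12\iint\psi\,[z]\cdot[\tilde z]\,d\PP\,d\PP .
\end{equation}
Since $\frac12\iint|[z]|^2\le\|z\|^2$, bounds $c_1\le\psi\le c_2$ with $c_1\le0\le c_2$ imply $c_1\le L_\psi\le c_2$ as self-adjoint operators.

A \emph{process} is an element $X$ of $L^2(\Omega;H^2(0,T;\R^D))$. We associate with it
\[
w=\dot X-\bar v,\qquad L(t)=L_\psi\ \text{ with }\ \psi=\Psi(X(t,\omega),X(t,\omega')),\qquad f=\dot w+Lw,
\]
and $\E=\|w\|^2$, $\U=\|f\|^2$, $J(X)=\int_0^T(\E+\U)\,dt$.

\begin{lemma}\label{lift}
Consider an admissible solution of $\Q_N$, of $\Q_M$, or of $\Q_{H_1}$ with $D\ge2$. It is represented by a process $X$ with the same $\E$ and $\U$. Moreover, $J(\tilde X)\ge\V$ for every process $\tilde X$ on the same space with the same initial position and velocity as $X$.
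\end{lemma}

\begin{proof}
For $\Q_N$ take $\Omega=\{1,\dots,N\}$ with the uniform measure.

For $\Q_M$ the argument is well known, see \cite{CLOS}. The superposition principle \cite[Theorem 8.2.1]{AGS} states that a narrowly continuous probability solution of $\partial_t\mu+\nabla\cdot(b\mu)=0$ with $b\in L^2(d\mu_t\,dt)$ consists of the time marginals of a probability measure on the integral curves of $b$. Applied to \eqref{meanfield}, it yields $X$. Conversely, the joint law of the position and velocity of $\tilde X$ solves \eqref{meanfield}, with control equal to the conditional expectation of $\tilde f$ given time, position and velocity. By Jensen's inequality its cost is at most $J(\tilde X)$.

For $\Q_{H_1}$ take $(\Omega,\PP)=(\R^D,\rho_0)$ and let $X$ be the flow of $u$. The inequality $J(\tilde X)\ge\V$ is proved in Appendix \ref{app}.
\end{proof}

\section{Energy balance and cheap control property}\label{sec:cheap}

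We first derive a balance law shared by all four problems. We then bound the remaining cost by means of a linear feedback, and explain why this step is delicate for fluids.

\subsection{Energy balance}

For a process put $z=w$ and $g=f$. For $\Q_{H_2}$ we work in $L^2(\rho(t))$ and put
\begin{gather*}
z=(w,\sigma),\qquad g=\Big(F_1,\frac{F_2-u\cdot F_1}{\sigma}\Big),\\
Lz=\Big(\int\Psi(\cdot,y)(w-w(y))\,d\rho(y),\ \sigma\int\Psi(\cdot,y)\,d\rho(y)\Big).
\end{gather*}
Since $Q_2-u\cdot Q_1=-\rho\sigma^2\int\Psi(\cdot,y)\,d\rho(y)$, the momentum and energy equations are equivalent to
\begin{equation}\label{zform}
(\partial_t+u\cdot\nabla)z+\frac1D\Big(\frac{\nabla(\rho\sigma^2)}{\rho},\ \sigma\,\nabla\cdot w\Big)=g-Lz .
\end{equation}
The problem $\Q_{H_1}$ has the same form with $\sigma=0$ and $g=(f_H,0)$. In every case $\E=\|z\|^2$, $\U=\|g\|^2$ and $m\le L\le M$.

\begin{lemma}\label{energy}
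Let $\B=\langle g,z\rangle$ and $\D=\langle Lz,z\rangle$. For every admissible solution and every process, $\E\in H^1(0,T)$ and
\begin{equation}\label{balance}
\dot\E=2\B-2\D,\qquad \B^2\le\E\,\U,\qquad m\E\le\D\le M\E .
\end{equation}
If $P$ solves $\dot P=P^2+2mP-1$, for instance $P\equiv\beta$, then
\begin{equation}\label{riccati}
\frac d{dt}(P\E)+\E+\U=\|g+Pz\|^2-2P(\D-m\E).
\end{equation}
\end{lemma}

\begin{proof}
For a process, multiply $\dot w=f-Lw$ by $w$. For a fluid, multiply \eqref{zform} by $\rho z$ and integrate; the pressure terms add up to $D^{-1}\int\nabla\cdot(\rho\sigma^2w)\,dx=0$. This proves \eqref{balance}, and \eqref{riccati} follows by expanding the square.
\end{proof}

\subsection{Cheap control}

The next lemma extends the cheap control inequalities of \cite{HZ} to signed continuous kernels and nearly optimal solutions.

\begin{lemma}[Cheap control]\label{cheaplemma}
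Every admissible solution of $\Q_N$, of $\Q_M$, or of $\Q_{H_1}$ with $D\ge2$ satisfies
\begin{equation}\label{cheap}
\J(t)\le\lambda\beta\,\E(t)+\eps\qquad\text{for all }t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be given by Lemma \ref{lift} and fix $t_0\in[0,T)$. Because $\Psi$ is only continuous, we apply the feedback $f=-\beta w$ with a delay $h>0$ in the kernel. Let $X_h=X$ on $[0,t_0]$ and
\[
\dot w_h=-L_h(t_h)w_h-\beta w_h\quad\text{on }[t_0,T],\qquad t_h=\max\{t-h,t_0\},
\]
where $L_h$ is the operator of $X_h$. On each successive interval of length $h$ this is a linear equation with known bounded coefficients, so $X_h$ is well defined.

Gronwall's inequality, first in $L^2(\Omega)$ and then pointwise, gives $|w_h(t,\omega)|\le C_T(|w(t_0,\omega)|+\|w(t_0)\|)$ with $C_T$ independent of $h$. Hence for almost every $\omega$ the paths $X_h(\cdot,\omega)$ are bounded and Lipschitz uniformly in $h$. By continuity of $\Psi$ and dominated convergence,
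\[
f_h+\beta w_h=(L_h(t)-L_h(t_h))w_h\longrightarrow0\quad\text{in }L^2((t_0,T)\times\Omega).
\]
Integrating \eqref{riccati} with $P\equiv\beta$ shows that the cost of $X_h$ on $[t_0,T]$ is at most $\beta\E(t_0)+o(1)$. Since $J(X_h)\ge\V=\J(0)-\eps$, the claim follows.
\end{proof}

\subsection{Two obstructions at the hydrodynamic level}\label{sec:obstructions}

Both examples concern $\Q_{H_1}$ with $\Psi\equiv0$, $\bar v=0$, $T\ge1$ and smooth data.

\emph{An optimal solution need not exist.} Let $D\ge2$ and $u_0(x)=-2x$ on the support of $\rho_0$. The functional $J$ is strictly convex, and its minimizer among processes is
\[
X(t,x)=\Big(1-2\,\frac{\sinh T-\sinh(T-t)}{\cosh T}\Big)x .
\]
By Lemma \ref{lift}, the flow of an optimal solution would coincide with $X$. This is impossible: since $\tanh T>1/2$, all the mass reaches the origin before time $T$.

\emph{Inequality \eqref{cheap} can fail for $D=1$.} Take two disjoint bumps of mass $1/2$ whose centres of mass are at distance $\delta<1$ and which approach each other with velocities $\pm1$. A smooth flow preserves their order, so the distance $d(t)$ of the centres stays positive. From
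\[
0<d(\delta)=-\delta+\int_0^\delta(\delta-t)\,\ddot d\,dt,\qquad |\ddot d|^2\le4\,\U,
\]
we get $\V\ge3/(4\delta)$, although $\E(0)=1$. For small $\delta$ this contradicts \eqref{cheap} at $t=0$. In particular, the feedback system has no smooth solution on $[0,T]$.

\section{Exponential turnpike property}\label{sec:turnpike}

\begin{theorem}\label{main}
Assume \eqref{kernel} and let $\alpha_*$ be given by \eqref{alpha}. There are constants $C,\alpha>0$, depending only on $\lambda,m,M$, such that the following holds for all $T>0$ and $t\in[0,T]$.
\begin{itemize}
\item[(1)] Bounded kernels: every admissible solution of $\Q_N$, of $\Q_M$, or of $\Q_{H_1}$ with $D\ge2$ satisfies
\begin{equation}\label{est1}
\E(t)+\J(t)\le C\big(e^{-\alpha_*t}\E(0)+\eps\big),
\end{equation}
where $\eps$ is its excess. The same estimate holds for those admissible solutions of $\Q_{H_2}$, and of $\Q_{H_1}$ with $D=1$, that satisfy \eqref{cheap}.
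\item[(2)] Lipschitz kernels: suppose that $|\Psi(x,y)-\Psi(x',y)|\le\Lambda|x-x'|$ for all $x,x',y$, and that the initial velocities lie within distance $R$ of $\bar v$. Then every optimal solution of $\Q_N$, of $\Q_M$, or of $\Q_{H_1}$ with $D\ge2$ satisfies
\begin{equation}\label{est2}
\E(t)+\J(t)\le C(1+\Lambda R)^C\,e^{-2t/\sqrt\lambda}\,\E(0).
\end{equation}
\item[(3)] Hydrodynamic equations: in every dimension, every admissible solution of $\Q_{H_1}$ or $\Q_{H_2}$ satisfies
\begin{equation}\label{est3}
\E(t)\le C\big(e^{-\alpha t}\E(0)+\eps\big).
\end{equation}
For $t\ge2\sqrt\lambda$ the same bound holds for $\J(t)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:classes}
The proof of \eqref{est1} uses only the scalar relations \eqref{balance} and \eqref{cheap}, so it applies in any solution class in which they hold. For $m=0$ and $\eps=0$, these are the energy balance and the cheap control inequality on which \cite[Theorem 4.1]{HZ} rests. Wherever that argument applies, its exponent can thus be replaced by $\alpha_*$. This includes the Lipschitz feedback controls with $|f(t,0)|+\|f(t,\cdot)\|_{Lip}\le C_B$ used there, for locally Lipschitz kernels and compactly supported data, provided $C_B\ge\beta(1+|\bar v|)$. Indeed, one may then switch to $f=-\beta(v-\bar v)$ at any time, and \eqref{riccati} gives \eqref{cheap}.
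\end{remark}

Each part of the theorem is proved in its own subsection.

\subsection{Proof of the theorem for bounded kernels}

By Lemma \ref{cheaplemma} or by assumption, \eqref{cheap} holds. From \eqref{balance} we have $\dot\E\le(1-2m)(\E+\U)$. With $C_1=1+(1-2m)\beta$ it follows that
\begin{equation}\label{growth}
\E(t)+\J(t)\le\E(t')+(1-2m)\J(t')\le C_1(\E(t')+\eps)\qquad\text{for }t'\le t .
\end{equation}

Let $S=\beta\E-\J$. By \eqref{riccati} with $P\equiv\beta$ and by \eqref{balance},
\[
\dot S\ge\big(\beta\sqrt\E-\sqrt\U\big)^2-2\beta(M-m)\E .
\]
We take $\theta=1/\kappa-1\ge0$ and define
\[
W=\J-\theta S=(1+\theta)\J-\theta\beta\E .
\]
Since $y^2+\theta(x-y)^2\ge\frac\theta{1+\theta}x^2$ for all real $x,y$, we obtain
\begin{equation}\label{Wdecay}
-\dot W=\E+\U+\theta\dot S\ge\Big(1+\frac{\theta\beta^2}{1+\theta}-2\theta\beta(M-m)\Big)\E=\alpha_*\beta\,\E .
\end{equation}
The last equality is clear if $\kappa=1$. If $\kappa<1$, then $2(M-m)=\kappa^2\beta$, and the bracket equals $1+(1-\kappa)\beta^2-\kappa(1-\kappa)\beta^2$, which is $\alpha_*\beta$ by \eqref{constants}.

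From $0\le\J\le\beta\E+\eps$ we get
\[
-\theta\beta\E\le W\le\beta\E+\eps/\kappa .
\]
The upper bound and \eqref{Wdecay} give $\dot W\le-\alpha_*(W-\eps/\kappa)$, and therefore
\begin{equation}\label{Wbound}
W(t)\le\beta e^{-\alpha_*t}\E(0)+\eps/\kappa .
\end{equation}

As $W$ may be negative, one more step is needed. Let $\tau=C_1/(\kappa\alpha_*)$ and $t\ge\tau$. We integrate \eqref{growth} and \eqref{Wdecay} over $[t-\tau,t]$ and use the lower bound for $W(t)$:
\[
\frac\beta\kappa\big(\E(t)+\J(t)-C_1\eps\big)\le\alpha_*\beta\int_{t-\tau}^t\E\,dt'\le W(t-\tau)+\theta\beta\,\E(t).
\]
Because $1/\kappa-\theta=1$, this and \eqref{Wbound} yield
\[
\E(t)+\J(t)\le e^{C_1/\kappa}e^{-\alpha_*t}\E(0)+\frac{1+C_1}\kappa\,\eps .
\]
For $t<\tau$ we use \eqref{growth} with $t'=0$. This proves \eqref{est1}. \qed

\subsection{Proof of the theorem for Lipschitz kernels}

By Lemma \ref{lift}, the optimal solution is represented by a process $X$ that minimizes $J$ among all processes with its initial data. We first show that each single agent settles down in the frame moving with $\bar v$.

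\begin{lemma}\label{agent}
For almost every $\omega$ and all $t_0\in[0,T]$,
\[
\int_{t_0}^T|w(t,\omega)|\,dt\le\ell(t_0):=CRe^{-ct_0}.
\]
\end{lemma}

\begin{proof}
Let $A\subset\Omega$ be measurable. Write $|A|=\PP(A)$, and $\|\cdot\|_A$ for the norm of $L^2(A)$. Define a competitor by $\tilde w=e^{-(t-t_0)}w(t_0)$ on $[t_0,T]\times A$ and $\tilde w=w$ elsewhere. For $t>t_0$, the definition of the control and $|\Psi|\le K$ give
\begin{align*}
\|\tilde f\|_A&\le(1+2K)\|\tilde w\|_A+K|A|^{1/2}\|w\|,\\
\|\tilde f-f\|_{A^c}&\le2K|A|\,\|w\|+K|A|^{1/2}\big(\|w\|_A+\|\tilde w\|_A\big).
\end{align*}
The second bound holds because, outside $A$, only the interactions with $A$ have changed. Young's inequality and $\|w\|_A\le\|w\|$ imply
\[
\|\tilde f\|_{A^c}^2-\|f\|_{A^c}^2\le\tfrac12\|w\|_A^2+C\|\tilde w\|_A^2+C|A|(\E+\U).
\]
Let $\J_\omega(t_0)=\int_{t_0}^T(|w|^2+|f|^2)(t,\omega)\,dt$. From $J(X)\le J(\tilde X)$ we conclude that
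\[
\int_A\J_\omega(t_0)\,d\PP\le C\int_A\big(|w(t_0,\omega)|^2+\J(t_0)\big)\,d\PP .
\]
Since $A$ is arbitrary, the inequality holds between the integrands for almost every $\omega$, first for all rational $t_0$ and then, by continuity, for all $t_0$.

By Lemma \ref{cheaplemma}, $\J\le\beta\E$. Hence $Z=\J_\omega+\J$ satisfies
\[
Z\le C\big(|w(\cdot,\omega)|^2+\E\big)\le-C\dot Z,
\]
and so $Z(t)\le CR^2e^{-2ct}$. By the Cauchy--Schwarz inequality, the integral of $|w(\cdot,\omega)|$ over $[t,t+1]\cap[0,T]$ is at most $Z(t)^{1/2}$. Summing over $t=t_0,t_0+1,\dots$ proves the lemma.
\end{proof}

Next we scale all velocities after a time $t_0<T$. Let $\phi$ be continuous, equal to $0$ on $[0,t_0]$, equal to $1$ on $[t_0+h,T]$ and affine in between. For $\delta>0$ put $\tilde w=(1-\delta\phi)w$. The corresponding control is
\[
\tilde f=(1-\delta\phi)f-\delta\dot\phi\,w+(\tilde L-L)\tilde w .
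\]
By Lemma \ref{agent}, $|\tilde X-X|\le\delta\ell(t_0)$ almost surely. Thus $\tilde L-L$ has norm at most $2\Lambda\delta\ell(t_0)$, and it vanishes for $t\le t_0$. Consequently
\[
0\le J(\tilde X)-J(X)\le-2\delta\int_0^T\big(\phi\,(\E+\U)+\dot\phi\,\B\big)dt+2\delta\Lambda\ell(t_0)\J(t_0)+O(\delta^2).
\]
We divide by $\delta$ and let first $\delta\to0$, then $h\to0$. This gives $\J+\B\le\Lambda\ell\J$ almost everywhere. Since $\dot\J=-(\E+\U)\le\min\{0,2\B\}$, we arrive at
\[
\dot\J\le-2\big(1-\min\{1,\Lambda\ell\}\big)\J .
\]
Now $\int_0^\infty\min\{1,\Lambda\ell\}\,dt\le C+C\log(1+\Lambda R)$ and $\J(0)\le\beta\E(0)$. Therefore
\[
\J(t)\le C(1+\Lambda R)^Ce^{-2t}\E(0).
\]
Finally, \eqref{growth} gives $\E(t)\le C_1\J(t-1)$ for $t\ge1$ and $\E(t)\le C_1\E(0)$ for $t\le1$. This proves \eqref{est2}. \qed

\subsection{Proof of the theorem for the hydrodynamic equations}

Inequality \eqref{cheap} is no longer available. Instead we let the fluid pass through its own earlier configurations at a reduced speed, which cannot create a singularity.

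\begin{lemma}\label{slow}
Let $I=[t_0,t_0+h]\subset[0,T]$ with $0<h\le1$, and let $\chi(s)=1-((s-t_0)/h)^{3/4}$ on $I$. Every admissible solution of $\Q_{H_1}$ or $\Q_{H_2}$ satisfies
\begin{equation}\label{slowineq}
\J(t_0+h)+\frac12\int_I(1-\chi^3)\,\U\,ds+\int_I\chi^2\chi''\big(\E-\E(t_0)\big)ds
\le\eps+\frac Ch\E(t_0)+C\max_I\E .
\end{equation}
\end{lemma}

\begin{proof}
Define $s(t)=t$ for $t\le t_0$, and $\int_{t_0}^{s(t)}\chi^{-1}=t-t_0$ for $t\ge t_0$. Since $\chi$ vanishes linearly at $t_0+h$, we have $s(T)<t_0+h$. After $t_0$ we have $\dot s=\chi(s)>0$ and $\ddot s=\chi(s)\chi'(s)$. As $\chi'\in L^2(I)$, it follows that $s\in H^2(0,T)$. Put
\[
\tilde\rho(t,x)=\rho\big(s,x+(s-t)\bar v\big),\qquad
\tilde z(t,x)=\dot s\,z\big(s,x+(s-t)\bar v\big),\qquad s=s(t).
\]
Then $\tilde\rho$ is transported by $\tilde u=\bar v+\tilde w$, and we have an admissible solution that agrees with the given one up to time $t_0$.

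The pressure terms in \eqref{zform} are quadratic in $z$. So the left side of \eqref{zform} for the new solution equals $\dot s^2(g-Lz)+\ddot s\,z$. After the shift in $x$, its control for $t>t_0$ is
\[
\tilde g=\chi\,(\chi g+\chi'z+Hz),\qquad H=\tilde L-\chi L,
\]
where $H$ has norm at most $2K$ on $L^2(\rho(s))$. Comparing the two costs and using $dt=ds/\chi$, we find
\begin{equation}\label{compare}
\J(t_0)\le\eps+\int_I\chi\big(\E+\|\chi g+\chi'z+Hz\|^2\big)ds .
\end{equation}
We expand the square, insert $2\B=\dot\E+2\D$ and apply Young's inequality:
\begin{align*}
\chi\|\chi g+\chi'z+Hz\|^2
&\le\chi^3\U+2\chi^2\chi'\B+4K\sqrt{\E\,\U}+2\chi\chi'^2\E+8K^2\E\\
&\le\frac{1+\chi^3}2\,\U+\chi^2\chi'\dot\E+2\chi\chi'^2\E+\Big(2K|\chi'|+\frac{16K^2}{1-\chi^3}\Big)\E .
\end{align*}
The last bracket has integral at most $2K+64K^2h$ over $I$, because $1-\chi^3\ge1-\chi$.

Since $\E\in H^1$, we have $\E(s)-\E(t_0)=O((s-t_0)^{1/2})$. Hence we may integrate by parts without boundary terms:
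\[
\int_I\big(\chi^2\chi'\dot\E+2\chi\chi'^2\E\big)ds
=2\E(t_0)\int_I\chi\chi'^2ds-\int_I\chi^2\chi''\big(\E-\E(t_0)\big)ds .
\]
Here $\int_I\chi'^2ds=9/(8h)$. Inserting these bounds into \eqref{compare} proves \eqref{slowineq}.
\end{proof}

\begin{lemma}\label{local}
For $0\le t_1\le t\le\min\{t_1+2,T\}$ we have $\E(t)\le C(\E(t_1)+\eps)$. If $t_1+2\le T$, then also $\J(t_1+2)\le C(\E(t_1)+\eps)$.
\end{lemma}

\begin{proof}
Let $h_0\in(0,1]$ be a constant to be chosen. Let $t^*$ maximize $\E$ on $[t_1,t_1+h_0]\cap[0,T]$, and let $t_0$ minimize $\E$ on $[t_1,t^*]$. If $h=t^*-t_0$ is zero, then $\E(t^*)\le\E(t_1)$. Otherwise $\E(t_0)\le\E\le\E(t^*)$ on $I=[t_0,t^*]$. As $\chi''>0$, all terms on the left of \eqref{slowineq} are nonnegative.

On $I'=[t_0+h/4,t_0+h/2]$ we have $\chi^2\chi''\ge ch^{-2}$, and on $[t_0+h/4,t^*]$ we have $1-\chi^3\ge c$. Thus
\[
\frac1h\int_{I'}\big(\E-\E(t_0)\big)ds+h\int_{t_0+h/4}^{t^*}\U\,ds\le C\big(\eps+\E(t_0)+h\,\E(t^*)\big).
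\]
By \eqref{balance}, $\frac d{dt}\sqrt\E\le\sqrt\U+K\sqrt\E$. For $s\in I'$ this gives
\[
\E(t^*)\le3\E(s)+3h\int_{t_0+h/4}^{t^*}\U\,ds'+3K^2h^2\E(t^*).
\]
Averaging over $s\in I'$, we obtain $\E(t^*)\le C(\E(t_0)+\eps)+Ch_0\E(t^*)$. We fix $h_0$ so that the last term can be absorbed, and recall that $\E(t_0)\le\E(t_1)$. Repeating the argument $\lceil2/h_0\rceil$ times proves the first claim.

For the second claim, let $t_0$ be the first minimizer of $\E(s)+(s-t_1)\E(t_1)$ on $[t_1,T]$. Comparison with $s=t_1$ shows that $t_0\le t_1+1$. Moreover,
\[
\E(s)-\E(t_0)\ge-(s-t_0)\E(t_1)\qquad\text{for }s\ge t_0 .
\]
We apply \eqref{slowineq} with $h=1$. Since $(s-t_0)\chi''$ is integrable, the third term on the left is at least $-C\E(t_1)$. By the first claim, the right side is at most $C(\E(t_1)+\eps)$. Hence $\J(t_1+2)\le\J(t_0+1)\le C(\E(t_1)+\eps)$.
\end{proof}

By Lemma \ref{local}, the function $F(t)=\int_t^T\E\,ds$ satisfies $F\le C_2(\E+\eps)=C_2(\eps-\dot F)$ on $[0,T]$, with $C_2$ depending only on $K$. Therefore
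\[
F(t)\le C_2\big(e^{-t/C_2}\E(0)+\eps\big).
\]
Averaging the first claim of Lemma \ref{local} over $t_1\in[t-1,t]$ gives $\E(t)\le C(F(t-1)+\eps)$ for $t\ge1$. For $t\le1$ we take $t_1=0$. This proves \eqref{est3} with $\alpha=1/C_2$. The bound for $\J(t)$ follows from the second claim with $t_1=t-2$. \qed

\section{Optimality of the exponents}\label{sec:sharp}

\begin{theorem}\label{sharp}
Let $\lambda$, $m$, $M$ and $D$ be given.
\begin{itemize}
\item[(1)] Let $\bar v\ne0$. There is a kernel $\Psi\in C^\infty$ satisfying \eqref{kernel} with the following property. For each $T\in\{\sqrt\lambda,2\sqrt\lambda,\dots\}$ and each of the problems $\Q_N$ with $N$ even, $\Q_M$ and $\Q_{H_1}$, there are compactly supported initial data with $\E(0)>0$ and a number $\eps_0>0$ such that all admissible solutions with $\eps\le\eps_0$ satisfy
\[
\E(t)\ge\tfrac12e^{-\alpha_*t}\E(0)\qquad\text{for all }t\in[0,T].
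\]
For $\Q_{H_1}$ the initial density can be chosen smooth.
\item[(2)] Let $\bar v$ be arbitrary and let $\Psi$ satisfy \eqref{kernel}. If the initial velocity is constant, then $\Q_N$, $\Q_M$ and $\Q_{H_1}$ have an optimal solution with $\E(t)\ge e^{-2t/\sqrt\lambda}\E(0)$ on $[0,T]$.
\end{itemize}
\end{theorem}

Letting $\eps\to0$ and then $T\to\infty$, we see that the exponents in \eqref{est1} and \eqref{est2} cannot be increased for these problems.

Part (2) is immediate. Since $Lw$ has mean zero, the mean $\bar w$ of $w$ satisfies $J\ge\int_0^T(|\bar w|^2+|\dot{\bar w}|^2)\,dt$. The minimum of the right side is the cost of the rigid motion $w(t)=w(0)\cosh(T-t)/\cosh T$, and $\cosh(T-t)\ge e^{-t}\cosh T$. The rest of this section proves part (1).

\subsection{Construction of the kernel}

Fix $T$. Let $P$ solve $\dot P=P^2+2mP-1$ with $P(T)=0$, so that $0<P<\beta$ on $[0,T)$. Choose $b\in C^\infty(\R)$, vanishing outside $(0,T)$, such that
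\[
0<b<\kappa\ \text{ on }(0,T),\qquad 2\beta\int_0^T(\kappa-b)\,dt\le\log\tfrac43 .
\]
Define $a$, $r$ and $\xi$ by
\[
a=\tfrac12\kappa bP,\qquad \dot r=-\big(m+a+(1-b)P\big)r,\quad r(0)=1,\qquad \xi(t)=1+\int_0^tr\,dt' .
\]
Extended by zero, $a$ is smooth on $\R$, and $0\le a\le\kappa^2\beta/2\le M-m$. By \eqref{constants},
\[
-2\dot r/r\le2m+\beta(2-2b+\kappa b)\le\alpha_*+2\beta(\kappa-b),
\]
and hence
\begin{equation}\label{rlower}
r(t)^2\ge\tfrac34e^{-\alpha_*t}\qquad\text{on }[0,T].
\end{equation}
We regard $r$ as a speed subject to the friction $m+a$ and the control $-(1-b)Pr$. The computation that gave \eqref{riccati} shows that its cost is
\begin{equation}\label{Jstar}
J^*:=\int_0^T\big(1+(1-b)^2P^2\big)r^2dt=P(0)-2\int_0^TP\Big(1-\frac b\kappa\Big)a\,r^2dt .
\end{equation}

Let $\nu=\bar v/|\bar v|$ and $\tau(x,y)=(x+y)\cdot\nu/(2|\bar v|)$. For two agents that start near the origin and move with velocity close to $\bar v$, the function $\tau$ acts as a clock. Fix $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le\varphi(0)=1$. For $0<\eta<1/2$ we call a kernel \emph{$\eta$-adapted} if it satisfies \eqref{kernel} and
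\begin{equation}\label{adapted}
\Psi(x,y)=m+a(\tau)\,\varphi\Big(\frac{|(x-y)\cdot\nu|-2\eta\,\xi(\tau)}{\eta^2}\Big)
\qquad\text{whenever }-1\le\tau(x,y)\le T+1 .
\end{equation}
The second term is understood as zero for $\tau\notin(0,T)$. It is symmetric, and it is smooth because it vanishes near $(x-y)\cdot\nu=0$.

\subsection{Lower bound for processes of small cost}

\begin{lemma}\label{rigidity}
There is $\eta_0>0$ such that the following holds for all $\eta\le\eta_0$ and all $\eta$-adapted kernels. Let $X$ be a process such that $|X(0)|\le2\eta$, $w(0)=\pm\eta\nu$ with probability $1/2$ each, and $J(X)\le\eta^2(J^*+\eta_0)$. Then $\E\ge\frac23\eta^2r^2$ on $[0,T]$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $\eta_n\to0$, adapted kernels $\Psi_n$, processes $X_n$ with initial data as stated, and times $t_n\to t_\infty$ such that
\[
\limsup_{n\to\infty}\eta_n^{-2}J(X_n)\le J^*,\qquad \E_n(t_n)<\tfrac23\eta_n^2r(t_n)^2 .
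\]

\emph{Step 1: passage to the limit.} The random paths $Y_n=(X_n-t\bar v)/\eta_n$ have bounded second moments in $H^2(0,T)$, so their laws are tight in $C^1([0,T])$. By Skorokhod's representation theorem we may assume, along a subsequence, that they are defined on one probability space and that $Y_n\to Y$ in $C^1$ almost surely. Then $Y_n\rightharpoonup Y$ in $L^2(\Omega;H^2)$, and $\dot Y_n\to\dot Y$ in $L^1((0,T)\times\Omega)$ by uniform integrability.

Along a further subsequence,
\[
\psi_n:=\Psi_n(X_n(t,\omega),X_n(t,\omega'))-m\ \overset{*}{\rightharpoonup}\ \psi\qquad\text{in }L^\infty((0,T)\times\Omega\times\Omega).
\]
Testing with bounded functions shows that $L_{\psi_n}\dot Y_n\rightharpoonup L_\psi\dot Y$ in $L^2$. Let $y=(Y-\mathbb EY)\cdot\nu$. Taking the $\nu$-component and subtracting the mean commute with $L_{m+\psi}$ and do not increase norms. By weak lower semicontinuity,
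\begin{equation}\label{limitcost}
\int_0^T\|\dot y\|^2+\|\ddot y+m\dot y+L_\psi\dot y\|^2\,dt\le J^*,\qquad \|\dot y(0)\|=1 .
\end{equation}
For almost every $(\omega,\omega')$ we have $\tau(X_n(t,\omega),X_n(t,\omega'))\to t$. So \eqref{adapted} implies
\[
0\le\psi\le a(t)\,\mathbf 1_\Gamma,\qquad \Gamma=\big\{(t,\omega,\omega'):\ |[y(t)]|=2\xi(t)\big\}.
\]

\emph{Step 2: the set $\Gamma$.} An $H^1$ function has zero derivative almost everywhere on its zero set. Applying this twice for fixed $(\omega,\omega')$, we get
\[
\big([\dot y],[\ddot y]\big)=\pm2(r,\dot r)\qquad\text{almost everywhere on }\Gamma .
\]
For fixed $t$, split $\Omega$ into two classes according to the parity of $\lfloor y(t,\omega)/(2\xi(t))\rfloor$. The two members of a pair in $\Gamma$ lie in different classes. Hence each time section of $\Gamma$ has measure at most $1/2$.

Put $\D_\psi=\langle L_\psi\dot y,\dot y\rangle$ and $q=\ddot y+(m+P)\dot y+L_\psi\dot y$. Using \eqref{form} and $\dot r+(m+P)r=(bP-a)r$, we obtain for almost every $t$
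\begin{equation}\label{contact}
\D_\psi\le ar^2,\qquad \langle q,L_\psi\dot y\rangle=(bP-a)\D_\psi+\|L_\psi\dot y\|^2 .
\end{equation}
Moreover, $0\le L_\psi\le a$ gives $\|L_\psi\dot y\|^2\le a\D_\psi$ and $\D_\psi\le a\|\dot y\|^2$.

\emph{Step 3: comparison of costs.} Let $k=2/\kappa$, so that $k^2-2k\ge0$. Then
\[
\|q\|^2\ge2k\langle q,L_\psi\dot y\rangle-k^2\|L_\psi\dot y\|^2\ge(2kbP-k^2a)\D_\psi=\frac{2bP}\kappa\D_\psi .
\]
As in \eqref{riccati}, the integral in \eqref{limitcost} equals $P(0)+\int_0^T(\|q\|^2-2P\D_\psi)\,dt$. Together with \eqref{Jstar} this gives
\[
\int_0^TP\Big(1-\frac b\kappa\Big)\big(ar^2-\D_\psi\big)\,dt\le0 .
\]
The weight is positive on $(0,T)$, so \eqref{contact} forces $\D_\psi=ar^2$ almost everywhere. Since $a>0$ on $(0,T)$, it follows that $\|\dot y\|\ge r$ almost everywhere, and by continuity on all of $[0,T]$. But Fatou's lemma gives
\[
\|\dot y(t_\infty)\|^2\le\liminf_{n\to\infty}\|\dot Y_n(t_n)\|^2\le\tfrac23r(t_\infty)^2,
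\]
which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}(1)}

Place half of the mass within distance $\eta^3$ of $\eta\nu$, with velocity $\bar v+\eta\nu$. Place the other half within distance $\eta^3$ of $-\eta\nu$, with velocity $\bar v-\eta\nu$. Move the two groups rigidly with velocities $\bar v\pm\eta r(t)\nu$. This motion is admissible for $\Q_N$ and $\Q_M$. The groups move apart, so it is also generated by a field $u\in\mathcal S$, which makes it admissible for $\Q_{H_1}$ with $u_0=u(0)$.

Pairs within one group exert no force on each other. For pairs from different groups,
\[
\tau=t+O(\eta^3),\qquad |(x-y)\cdot\nu|=2\eta\xi(t)+O(\eta^3).
\]
Hence $\Psi=m+a(t)+o(1)$ as $\eta\to0$, uniformly over these pairs and over all $\eta$-adapted kernels. The control is therefore $\mp\eta(1-b)Pr\nu+o(\eta)$, and $\V\le\eta^2(J^*+o(1))$.

Fix $\eta\le\eta_0$ so small that $\V\le\eta^2(J^*+\eta_0/2)$, and set $\eps_0=\eta^2\eta_0/2$. An admissible solution with $\eps\le\eps_0$ is represented by a process to which Lemma \ref{rigidity} applies; for $\Q_{H_1}$ this is its flow, in any dimension. Since $\E(0)=\eta^2$, \eqref{rlower} gives $\E(t)\ge\frac12e^{-\alpha_*t}\E(0)$.

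It remains to find one kernel for all horizons. Condition \eqref{adapted} prescribes $\Psi$ only on a slab, and $\Psi=m$ near the boundary of that slab. We carry out the construction for $T=1,2,\dots$ and translate the kernels and the data along $\nu$ so that the slabs are disjoint. Setting $\Psi=m$ outside the slabs gives the required smooth kernel. \qed

\section{Conclusion}

For the particle system, the mean field equation and the multi-dimensional pressure-less equations, $\alpha_*$ is the exact turnpike exponent over all continuous kernels between $m$ and $M$, provided $\bar v\ne0$. For optimal solutions with a Lipschitz kernel and bounded initial velocities, the exact exponent is $2/\sqrt\lambda$. At the hydrodynamic level, smooth flows have the exponential turnpike property even when no minimizer exists or the cheap control inequality fails. We have not determined the best exponent for the full Euler equations or for the one-dimensional pressure-less equations. We also leave open whether $\alpha_*$ remains optimal when $\bar v=0$ or when the kernel is translation invariant.

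\appendix
\section{Approximation by smooth flows}\label{app}

We complete the proof of Lemma \ref{lift} for $\Q_{H_1}$ with $D\ge2$. The idea that mass can be rearranged by diffeomorphisms when there is room to avoid collisions is classical, see \cite{Sh,BG}. We need a version that also controls accelerations.

The functional $J$ is continuous on $L^2(\rho_0;H^2(0,T))$, by \eqref{kernel} and dominated convergence. It therefore suffices to approximate a process $X$ with $X(0,x)=x$ and $\dot X(0,x)=u_0(x)$ by flows of admissible fields. By density we may assume that $\ddot X\in C_c^\infty((0,T)\times\R^D)$. Choose $0<\delta<T/3$ such that $X=x+tu_0(x)$ on $[0,3\delta]$ and $3\delta\|\nabla u_0\|_\infty\le1/2$. On this interval $X$ is the flow of a smooth bounded field $U_0$ with bounded derivatives, and $U_0(0)=u_0$.

\emph{Step 1: paths without collisions.} Take a grid of cubes of side $h$ whose faces are $\rho_0$-null. Let $c_1,\dots,c_n$ be the centres of the cubes that meet the support of $\rho_0$. Let $\zeta:[0,T]\to[0,1]$ be smooth, equal to $0$ on $[0,2\delta]$ and to $1$ on $[3\delta,T]$. Put
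\[
\gamma_i(t)=X(t,c_i)+\zeta(t)b_i,\qquad |b_i|<h/4 .
\]
For $t\le3\delta$ these points are distinct, because $|X(t,c_i)-X(t,c_j)|\ge h/2$. A later collision requires $b_i-b_j$ to lie on a given smooth curve, which is a null set since $D\ge2$. So we can choose the $b_i$ such that no collision occurs.

Let $\phi\in C_c^\infty(\R^D)$ have $\phi(0)=1$ and sufficiently small support. The field
\[
U=(1-\zeta)U_0+\sum_{i=1}^n\phi(x-\gamma_i)\big(\dot\gamma_i-(1-\zeta)U_0(t,\gamma_i)\big)
\]
belongs to $\mathcal S$. Its flow $Z$ equals $X$ on $[0,2\delta]$ and satisfies $Z(t,c_i)=\gamma_i(t)$ on $[0,T]$.

\emph{Step 2: concentration of the mass.} Let $\pi(x)$ be the centre of the cube containing $x$. Choose smooth diffeomorphisms $\Theta_k$ that act on each coordinate separately with positive derivative, map every cube onto itself, have $\Theta_k-\mathrm{id}$ periodic, and converge to $\pi$ off the faces. Let $\vartheta:[0,T]\to[0,1]$ be smooth, equal to $0$ near $t=0$ and to $1$ on $[\delta,T]$. Then
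\[
Y_k(t,x)=Z\big(t,(1-\vartheta(t))x+\vartheta(t)\Theta_k(x)\big)
\]
is a smooth family of diffeomorphisms starting at the identity. Its velocity field lies in $\mathcal S$ and equals $u_0$ at $t=0$, so it is admissible.

By dominated convergence, $Y_k$ tends in $L^2(\rho_0;H^2)$ to the process
\[
X\big(t,(1-\vartheta(t))x+\vartheta(t)c_i\big)+\zeta(t)b_i,\qquad\text{where }\pi(x)=c_i .
\]
The functions $\vartheta$ and $\zeta$ do not depend on $h$. So this process converges to $X$ in the same space as $h\to0$, which completes the proof. \qed

\end{document}
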